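\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\err}{\operatorname{err}}

\title{On Verifying MPEC-LICQ and Solving Bilevel Hyperparameter Optimization
for Support Vector Classification:\\ A Conditioning Threshold That Is Sharp under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mathematical program with equilibrium constraints (MPEC) that selects
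the parameter $C$ of L1-loss support vector classification, without intercept, by
$T$-fold cross-validation. Li, Li and Zemkoho gave a test for MPEC-LICQ at a given
point of this MPEC. We show that it is coNP-complete to decide from the data whether
MPEC-LICQ holds at all admissible points, meaning feasible points with $C>0$ and no
validation sample on the decision boundary. Even when it does hold, it is NP-hard
to distinguish data on which some $C$ makes no validation error from data on which
every $C>0$ misclassifies all but three samples per fold. Both results hold for
all fixed $T\ge2$ and $\delta>0$, with positive definite training Gram matrices of
order $m$ and condition number $\kappa\le1+m^{-1/2+\delta}$. Conversely, for
positive definite training Gram matrices we solve both problems in time
$\kappa2^{k}$ times a polynomial, where $k=m(\kappa-1)^2/(\kappa+1)^2$. This is
polynomial when $\kappa-1=O(\sqrt{\log m/m})$. That threshold is sharp under the
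exponential time hypothesis (ETH). Under the strong ETH, the base $2$ is optimal
for selecting $C$, already for $T=2$.
\end{abstract}

\section{Introduction}

Selecting a hyperparameter by cross-validation is a bilevel optimization problem,
with the validation error at the upper level and training at the lower level
\cite{Kunapuli}. For L1-loss support vector classification (SVC), the lower-level
optimality conditions turn it into a mathematical program with equilibrium
constraints (MPEC) with affine data \cite{LLZ22}. What can be guaranteed about
stationary points and solution methods for an MPEC depends on which constraint
qualifications (CQs) hold. The limit point of a method is not known beforehand, so
a CQ is most useful when it can be read off from the data.

Li, Li and Zemkoho \cite{LLZ25} achieved this for most of the CQs they considered.
Calmness, MPEC-CPLD and MPEC-RCRCQ always hold for this MPEC, and MPEC-MFCQ-R
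follows from positive definiteness of a Gram matrix
\cite[Theorems 4.1 and 4.2]{LLZ25}. The exception is the strongest condition,
MPEC-LICQ, which here coincides with MPEC-MFCQ-T. Their test for it
\cite[Theorem 4.3]{LLZ25} needs the index sets of a given feasible point.
MPEC-LICQ has also been studied for kernel SVC \cite{Coniglio}, and it is generic
among general MPECs \cite{ScholtesStoehr}. Two questions remain. Can the pointwise
test be improved to an efficient criterion on the data? If MPEC-LICQ holds
everywhere and the Gram matrix is very well conditioned, can the MPEC be solved
globally?

Both questions concern the piecewise affine solution path of the lower level
\cite{Hastie}, along which validation functions can be minimized exactly
\cite{YangOng}. Such paths are short when the matrix has an $n$-step vector in the
direction of the parameter \cite{PangChandrasekaran}. Li and Singer
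\cite{LiSinger} proved polynomial bounds for the Lasso on randomly perturbed data.
Exponentially long paths were constructed by Murty \cite{Murty} for linear
complementarity problems, by G\"artner, Jaggi and Maria \cite{GJM} for SVC with an
intercept, and by Mairal and Yu \cite{MairalYu} for the Lasso. The closest hardness
results are recent. Sugishita and Carvalho \cite{Sugishita} proved that bilevel
linear programming with one upper-level variable is NP-complete. Sharma
\cite{Sharma} proved that it is NP-complete to decide whether some Lasso penalty in
a given interval attains zero validation loss, using a design whose columns have
exponentially separated scales. Neither result treats the verification of CQs or
well-conditioned data.

We answer both questions in terms of the training size $m$ and the condition
number $\kappa$ of the training Gram matrices. All results are for the model of
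\cite{LLZ25}, which has no intercept. They concern \emph{admissible} points, at
which $C>0$ and, as assumed in \cite{LLZ25}, no validation margin is zero.
First, for fixed $T\ge2$ and $\delta>0$, verifying MPEC-LICQ at all admissible
points is coNP-complete even if $\kappa\le1+m^{-1/2+\delta}$.
Second, for such data the optimal cross-validation error is NP-hard to approximate
within any additive constant below $1/2$, even if MPEC-LICQ holds at all admissible
points.
Third, both problems can be solved in polynomial time if
$\kappa-1=O(\sqrt{\log m/m})$, and under ETH this fails for every asymptotically
larger bound. The algorithm rests on the following fact. With
$k=m(\kappa-1)^2/(\kappa+1)^2$, the $C$-axis is covered by $\poly(m,\kappa)$ points
and intervals, and in each interval at most $k+1$ samples of a training problem
ever violate strict complementarity.

Section \ref{sec2} recalls the model and defines the two problems. Section
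\ref{sec3} gives the algorithm, Section \ref{sec4} the lower bounds, and Section
\ref{sec5} some open questions. The three longer proofs are in the appendices.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$
for the maximum norm and its operator norm. The vectors $\one$, $e_i$ and $x_+$ are
the all-ones vector, a unit vector and the positive part of $x$. The submatrix of
$K$ with rows $S$ and columns $U$ is $K_{SU}$. For an interval, $|J|$ is its
length. We put $[n]=\{1,\dots,n\}$ and $\bar C=\min\{C,1\}$. Running times refer to
rational data in binary encoding.

\section{The MPEC and Its Constraint Qualifications}\label{sec2}

Let samples $(x_i,y_i)$ with $y_i\in\{\pm1\}$ be divided into $T\ge2$ folds
$\Omega_1,\dots,\Omega_T$ of size $m_1$, and let $m=(T-1)m_1$. Put $b_i=y_ix_i$,
and let $\G=(b_i^\top b_j)$ be the Gram matrix of all samples. The matrices $A^t$
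and $B^t$ have the rows $b_i^\top$ with $i\in\Omega_t$ and $i\notin\Omega_t$,
respectively. With the block diagonal matrices $A$ and $B$ formed from them, the
problem of \cite{LLZ22,LLZ25} reads
\begin{equation}\label{mpec}
\begin{aligned}
\min_{C,\zeta,z,\alpha,\xi}\ &\tfrac1{Tm_1}\one^\top\zeta\\
\text{s.t.}\quad
&0\le\zeta\perp AB^\top\alpha+z\ge0, &&0\le z\perp\one-\zeta\ge0,\\
&0\le\alpha\perp BB^\top\alpha-\one+\xi\ge0, &&0\le\xi\perp C\one-\alpha\ge0 .
\end{aligned}\tag{BHO-SVM}
\end{equation}
MPEC-LICQ holds at a feasible point if the constraint functions that vanish there
have linearly independent gradients. \emph{Throughout, $BB^\top$ is positive
definite.} We denote its condition number by $\kappa$ and put
\[
k=m\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .
\]
If $\|\G-I\|\le\varepsilon<1$, then $\kappa\le(1+\varepsilon)/(1-\varepsilon)$ and
$k\le\varepsilon^2m$.

For $C>0$, the $t$-th block of $\alpha$ is the unique solution $\alpha(C)$ of
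\begin{equation}\label{qp}
\min\big\{\tfrac12\alpha^\top K\alpha-\one^\top\alpha:\ 0\le\alpha\le C\one\big\},
\qquad K=B^t(B^t)^\top .
\end{equation}
We call this \emph{training problem $t$}, and $(K\alpha)_i$ the \emph{margin} of
sample $i$. A point of the box is optimal exactly when
\begin{equation}\label{kkt}
\alpha_i>0\ \Rightarrow\ (K\alpha)_i\le1,\qquad\quad
\alpha_i<C\ \Rightarrow\ (K\alpha)_i\ge1 .
\end{equation}
If $K,K'\succeq\frac12I$ have order $m$ and give the solutions $\alpha,\alpha'$ for
the same $C$, then
\begin{equation}\label{stab}
\|\alpha\|\le2\sqrt m\,\bar C,\qquad\quad
\|\alpha'-\alpha\|\le2\|K'-K\|\,\|\alpha\| .
\end{equation}
These bounds follow from $\alpha\le C\one$ and from the variational inequalities
$\alpha^\top K\alpha\le\one^\top\alpha$ and
$(\alpha'-\alpha)^\top(K'\alpha'-K\alpha)\le0$.

\begin{definition}
A value $C>0$ is \emph{admissible} if no \emph{validation margin}
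$(AB^\top\alpha)_i$ is zero. A sample $i$ is \emph{biactive} in a training problem
if $(K\alpha)_i=1$ and $\alpha_i\in\{0,C\}$.
\end{definition}

An admissible $C$ determines exactly one feasible point, which we also call
admissible. Its objective value $\err(C)$ is the fraction of negative validation
margins. The first two families of constraints are strictly complementary there.
Hence the biactive set $I_{GH}$ of \cite{LLZ25} consists of the pairs $(t,i)$ such
that $i$ is biactive in training problem $t$. We use the test of
\cite[Theorem 4.3]{LLZ25} in the following form. For a training problem, let
$S=\{i:(K\alpha)_i=1\}$ and $U=\{i:(K\alpha)_i<1\}$.

\begin{proposition}\label{test}
At an admissible point, MPEC-LICQ holds if $I_{GH}=\emptyset$ and fails if
$|I_{GH}|\ge2$. If $I_{GH}=\{(t,i)\}$, it holds if and only if
$(K_{SS}^{-1}\one)_i\ne0$ in training problem $t$.
\end{proposition}

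\begin{proof}
From the active equations, delete $\alpha_i=0$ or $\alpha_i=C$ for each biactive
index. One equation per complementarity pair remains. For every value of $C$ the
remaining system has exactly one solution. Indeed, in each training problem
\begin{equation}\label{basic}
\alpha_U=C\one,\qquad \alpha_S=K_{SS}^{-1}(\one-CK_{SU}\one),\qquad
\alpha_i=0\ \ (i\notin S\cup U),
\end{equation}
and $\alpha$ determines $\xi$, $\zeta$ and $z$. There is one more variable than
there are pairs. So these equations are independent, and at most one more can be
added without losing independence. By \eqref{basic}, a deleted equation takes the
form $(K_{SS}^{-1}\one)_i=cC$ with a constant $c$. It is independent of the others
exactly when $c\neq0$. As it holds for some $C>0$, this means
$(K_{SS}^{-1}\one)_i\ne0$.
\end{proof}

\begin{definition}
Given the samples and the folds, \textsc{Verify} asks whether MPEC-LICQ holds at
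every admissible point. \textsc{Tune} asks for an admissible $C$ that minimizes
$\err(C)$, if there is one.
\end{definition}

We use two standard hypotheses \cite{IP,IPZ}. By the sparsification lemma, ETH
implies that for some $c>0$, 3-SAT with $n$ variables and $r$ clauses cannot be
decided in time $O(2^{c(n+r)})$. The strong ETH (SETH) implies that for no
$\delta>0$ can CNF-SAT be decided in time $2^{(1-\delta)n}\poly(n,r)$.

\section{Upper Bounds for Well-Conditioned Data}\label{sec3}

Multiplying all samples by a constant only rescales $C$ and $\alpha$. We may
therefore consider \eqref{qp} with $\|K-I\|\le\varepsilon<1$ and
$\kappa=(1+\varepsilon)/(1-\varepsilon)$, so that $k=\varepsilon^2m$. Put
$\gamma=1-\varepsilon^2$, let $\Pi$ be the projection onto $[0,\gamma]^m$, and
define
\[
\lambda=1/C,\qquad \theta=\alpha/C,\qquad
u(\lambda)=\gamma\theta+\lambda\one-K\theta,\qquad
F(u)=u-\Pi(u)+\gamma^{-1}K\Pi(u).
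\]
Thus $F$ is a scaled normal map in the sense of Robinson \cite{Robinson}. By
\eqref{kkt},
\begin{equation}\label{normal}
\Pi(u(\lambda))=\gamma\theta,\qquad F(u(\lambda))=\lambda\one ,
\end{equation}
and sample $i$ is biactive exactly when $u_i(\lambda)$ is one of the two
\emph{thresholds} $0$ and $\gamma$. We set $u(0)=0$. Part (i) of the next lemma is
a nonlinear relative of Wielandt's inequality \cite[Section 7.4]{HornJohnson}.

\begin{lemma}\label{key}
For $u,\tilde u\in\R^m$, put $d=u-\tilde u$, $p=\Pi(u)-\Pi(\tilde u)$ and
$f=F(u)-F(\tilde u)$. The following statements hold.
\begin{itemize}
\item[(i)] $\gamma\|f-d\|^2+\varepsilon^2\|f-p\|^2\le\varepsilon^2\|f\|^2$.
\item[(ii)] $\kappa^{-1}\|d\|\le\|f\|\le\kappa\|d\|$ and
$\|p\|\le\gamma\|f\|/(1-\varepsilon)$.
\item[(iii)] For every $C>0$, at most $\varepsilon^2m$ entries of $\alpha(C)$ are
zero.
\end{itemize}
\end{lemma}

\begin{proof}
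Let $x=p/\gamma$, so that $f-d=Kx-\gamma x$. The bound
$\|Kx-x\|\le\varepsilon\|x\|$ says that $\|Kx\|^2\le2x^\top Kx-\gamma\|x\|^2$.
Hence
\[
\|f-d\|^2\le\varepsilon^2\big(2x^\top Kx-\gamma\|x\|^2\big).
\]
Each $p_i$ lies between $0$ and $d_i$, so
$x^\top f=x^\top(d-p)+x^\top Kx\ge x^\top Kx$. Therefore
$\gamma\|f-d\|^2\le\varepsilon^2(2p^\top f-\|p\|^2)$, which is (i).

From (i), $\|d\|\le(1+\varepsilon/\sqrt\gamma)\|f\|\le\kappa\|f\|$. Since
$\|\gamma^{-1}K-I\|\le\varepsilon/(1-\varepsilon)$, we have
$\|f\|\le\|d\|/(1-\varepsilon)\le\kappa\|d\|$. The bound on $p$ follows from
$(1-\varepsilon)\|x\|^2\le x^\top f$.

For (iii), apply (i) to $u(\lambda)$ and $0$. If $\alpha_i=0$, then $d_i\le0=p_i$,
so coordinate $i$ contributes at least $\lambda^2$ to the left side. The right side
is $\varepsilon^2m\lambda^2$.
\end{proof}

The \emph{pattern} of $C>0$ is the list of signs of all $\alpha_i$, $C-\alpha_i$,
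$(K\alpha)_i-1$ and validation margins, over all $T$ training problems. A
\emph{cell} is a nonempty set consisting of all $C$ with a given pattern. By
\eqref{basic}, a cell is described by linear equations and strict inequalities in
$C$, so it is a point or an open interval. Admissibility depends only on the cell.
For admissible $C$, so do $\err(C)$ and MPEC-LICQ.

\begin{theorem}\label{cells}
Problem \eqref{mpec} has $O\big(T\kappa m^5\log(2m\kappa)\,2^k\big)$ cells, with an
absolute implied constant.
\end{theorem}

Theorem \ref{cells} is proved in Appendix \ref{appA}. What matters for us is that
the factor in front of $2^k$ is a polynomial of fixed degree.

\begin{theorem}\label{algorithm}
\textsc{Verify} and \textsc{Tune} can be solved in time $\kappa2^k$ times a
polynomial in the input size. Moreover, \textsc{Verify} belongs to coNP.
\end{theorem}

\begin{proof}
By \eqref{basic} and Cramer's rule, the finite endpoints of cells are rationals of
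polynomial size. Distinct endpoints therefore differ by more than $2^{-L}$, for a
polynomially bounded $L$ that can be computed in advance. Convex quadratic programs
can be solved exactly in polynomial time \cite{KTK}.

Start from the endpoint $0$. Given an endpoint $C$, solve the training problems at
$C+2^{-L}$, and at $C$ if $C>0$. The pattern at $C+2^{-L}$ yields the next endpoint
through \eqref{basic}. This visits every cell in polynomial time per cell. In each
admissible cell, evaluate $\err$ and apply Proposition \ref{test}.

Every cell contains a rational of polynomial size. Such a rational certifies a
failure of MPEC-LICQ, which proves the last claim.
\end{proof}

\section{Lower Bounds for Verification and Global Solution}\label{sec4}

\subsection{Two Constructions}

A \emph{network} with $\nu$ units is a map $\varphi:\R\to\R^\nu$ defined
recursively by
\[
\varphi(\omega)=a+\omega a'+N\varphi(\omega)_+ .
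\]
Here $a,a',N$ have integer entries, each unit $i$ has a level $\ell_i\in[\nu]$, and
$N_{ij}=0$ unless $\ell_i>\ell_j$. The first construction runs a network inside a
nearly orthonormal training set, with $C$ as the input.

\begin{proposition}\label{simulate}
Let a network and an integer $M\ge100\nu$ be given, and put $\eta=\nu/M$. In time
polynomial in $M$ and the size of the network, one can compute a rational
$\tau\in(0,1)$ and a rational symmetric matrix $K$ with
$\|K-I\|\le\sqrt\eta+2\eta$. It is indexed by the units, two samples $0$ and $*$,
and $M$ further samples. The solution of \eqref{qp} satisfies $\alpha_*=\bar C$,
and the following statements hold.
\begin{itemize}
\item[(i)] There is a continuous map $\omega\mapsto C(\omega)>1$ on $[-2,2]$ such
that at $C=C(\omega)$ we have $\alpha_0=C$, every unit has margin at least $1$, and
\[
\varphi_i(\omega)\ge\tfrac12\ \Rightarrow\ \alpha_i\ge2\tau,\qquad\quad
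\varphi_i(\omega)\le-\tfrac12\ \Rightarrow\ (K\alpha)_i\ge1+2\tau .
\]
\item[(ii)] If $\varphi_i\ge\frac12$ on $\R$, then $\alpha_i\ge\tau\bar C$ for all
$C>0$.
\item[(iii)] If exchanging two units leaves $(a,a',N,\ell)$ unchanged, it leaves
$K$ unchanged.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{appB}. All our networks begin with the chain
\begin{equation}\label{chain}
\varphi_1=\omega,\qquad \varphi_{j+1}=3\,(|\varphi_j|-1),\qquad \ell_j=j .
\end{equation}
Substituting $|\varphi_j|=2(\varphi_j)_+-\varphi_j$ repeatedly puts it in the
required form, with coefficients of $O(j)$ bits. Given $\sigma\in\{\pm1\}^n$ and a
value $\varphi_{n+1}\in[-1,1]$, the backward recursion
$\varphi_j=\sigma_j(1+\varphi_{j+1}/3)$ produces an input $\omega\in[-2,2]$ with
\begin{equation}\label{signs}
\sigma_j\varphi_j(\omega)\in[\tfrac12,\tfrac32]\qquad(j\in[n]).
\end{equation}
Repeated folding of this kind underlies the examples in \cite{Murty,MairalYu}.
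Encoding a truth assignment in one upper-level variable is also the approach of
\cite{Sugishita,Sharma}.

The second construction removes all unwanted failures of MPEC-LICQ. The genericity
theorem of \cite{ScholtesStoehr} is not enough here. We may perturb only the
samples, which the training problems share, and we need a deterministic
polynomial-time procedure.

Call two samples $o,o'$ of one fold \emph{twins} if $\G_{ol}=\G_{o'l}$ for all
$l\notin\{o,o'\}$, and the numbers $d=\G_{oo}-\G_{oo'}$ and $d'=\G_{o'o'}-\G_{oo'}$
are positive and distinct. Their margins in a training problem differ by
$d\alpha_o-d'\alpha_{o'}$. With \eqref{kkt}, this gives
\begin{equation}\label{twins}
o\text{ and }o'\text{ are both biactive}\iff
\alpha_o=0\ \text{ and }\ (K\alpha)_o=1 .
\end{equation}

\begin{proposition}\label{generic}
Let $\G$ be a rational symmetric matrix indexed by the samples, and let $\beta>0$
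be rational. Suppose that $\varepsilon=\|\G-I\|+\beta$ satisfies
$\varepsilon^2m<m_1-4$. In polynomial time one can compute a rational symmetric
$\G'$ with $\|\G'-\G\|\le\beta$ that has whichever of the following properties is
required.
\begin{itemize}
\item[(i)] MPEC-LICQ holds at every admissible point.
\item[(ii)] Given twins $o,o'$ of $\G$ remain twins, and MPEC-LICQ holds at every
admissible point at which no training problem has both of them biactive.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{appC}.

It is enough to construct Gram matrices. A rational positive definite matrix has a
rational $LDL^\top$ factorization. Each pivot $p/q=pq/q^2$ is a sum of polynomially
many rational squares, by the binary expansion of $pq$. This yields rational
vectors $b_i$ with the given Gram matrix in polynomial time. The labels are
arbitrary, with $x_i=y_ib_i$.

\subsection{Hardness and the Threshold}

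\begin{theorem}\label{reduction}
Fix $T\ge2$. Let $\Psi$ be a CNF formula with $n$ variables and $r$ clauses, let
$\nu=n+r+2$, and let $M\ge100T\nu$. In time polynomial in $M$ one can compute two
rational data sets with $m_1=M+\nu+2$, whose full Gram matrices have condition
number at most $1+3\sqrt{\nu/M}$, such that the following statements hold.
\begin{itemize}
\item[(i)] For the first data set, MPEC-LICQ holds at every admissible point if and
only if $\Psi$ is unsatisfiable.
\item[(ii)] For the second data set, MPEC-LICQ holds at every admissible point. If
$\Psi$ is satisfiable, some admissible $C$ has $\err(C)=0$. Otherwise every $C>0$
is admissible and has $\err(C)=1-3/m_1$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The network.} Take the units $\varphi_1,\dots,\varphi_n$ of \eqref{chain}.
For a clause $c$, let $c^+$ and $c^-$ be its unnegated and negated variables. Add
the following units at levels $n+1$ and $n+2$:
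\[
\varphi_c=1-2\sum_{j\in c^+}(\varphi_j)_+-2\sum_{j\in c^-}(-\varphi_j)_+,\qquad
\varphi_o=\varphi_{o'}=2\sum_c(\varphi_c)_+-1 .
\]
This is a network because $(-\varphi_j)_+=(\varphi_j)_+-\varphi_j$. For any
$\omega$, declare variable $j$ true when $\varphi_j>0$. A false clause then has
$\varphi_c=1$. So if $\Psi$ is unsatisfiable, $\varphi_o\ge1$ on $\R$. If $\sigma$
satisfies $\Psi$, an input with \eqref{signs} gives $\varphi_c\le0$ for all $c$,
and $\varphi_o=-1$.

Let $K$, $\tau$ and $\alpha(C)$ come from Proposition \ref{simulate}. By symmetry
$\alpha_o=\alpha_{o'}$. If $\Psi$ is unsatisfiable, then $\alpha_o\ge\tau\bar C$
for all $C>0$. Otherwise there is a $C_1$ at which $(K\alpha)_o\ge1+2\tau$, and
hence $\alpha_o=0$.

\emph{The folds.} Let $e=e_o+e_{o'}$ and $v=\one-e-e_*$, and define
\[
R=\tau(ve_*^\top+e_*v^\top)-(ve^\top+ev^\top)
+(2m_1+1)(ee_*^\top+e_*e^\top)+e_*e_*^\top .
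\]
By \eqref{stab} we have $v^\top\alpha\le2m_1\bar C$, and so
\begin{equation}\label{votes}
(R\alpha)_i=\tau\bar C-2\alpha_o\quad(i\notin\{o,o',*\}),\qquad
(R\alpha)_i\ge\bar C\quad(i\in\{o,o',*\}).
\end{equation}
Let $\G$ be the $T\times T$ block matrix with diagonal blocks $K$ and off-diagonal
blocks $\beta R$, where $\beta>0$ is small. Consider any symmetric $\G'$ with
$\|\G'-\G\|\le\beta^2$. By \eqref{stab}, the following hold for $\G'$ and all
$C>0$, up to entrywise errors of at most $\beta\poly(M)\bar C$:
\begin{itemize}
\item in each training problem, each of the $T-1$ folds used has coefficients
$\alpha(C)$ and margins $K\alpha(C)$;
\item the validation margins of each fold, divided by $\beta$, equal
$(T-1)R\alpha(C)$.
\end{itemize}
Choose a rational $\beta$ of polynomial size such that these errors are at most
$\tau\bar C/8$ and $\|\G-I\|+\beta^2\le\varepsilon:=\sqrt\eta+3\eta$. Since
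$\eta\le1/100$, we have $(1+\varepsilon)/(1-\varepsilon)\le1+3\sqrt\eta$ and
$\varepsilon^2m\le4T\nu<m_1-4$.

\emph{The second data set.} Obtain $\G'$ from Proposition \ref{generic}(i) with
tolerance $\beta^2$. If $\Psi$ is satisfiable, \eqref{votes} shows that all
validation margins are positive at $C_1$. Otherwise it shows that for every $C>0$,
three margins per fold are positive and all others are negative.

\emph{The first data set.} Add $\beta^2/2$ to the diagonal entry of the copy of
$o'$ in $\Omega_1$. The copies of $o$ and $o'$ in $\Omega_1$ are now twins. Obtain
$\G'$ from Proposition \ref{generic}(ii) with tolerance $\beta^2/2$.

If $\Psi$ is unsatisfiable, the twins have positive coefficients in every training
problem that contains them. By \eqref{twins}, MPEC-LICQ holds at every admissible
point.

If $\Psi$ is satisfiable, consider the twin $o$ in training problem $2$. Its margin
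exceeds $1$ at $C_1$ and tends to $0$ as $C\downarrow0$. Let $C_2$ be the largest
value below $C_1$ at which this margin equals $1$. Its coefficient vanishes on
$(C_2,C_1]$, and by continuity also at $C_2$. By \eqref{twins}, both twins are
biactive at $C_2$. The error bound gives $\alpha_o(C_2)\le\tau\bar C_2/8$, so all
validation margins are positive by \eqref{votes}. Thus $C_2$ is admissible, and
MPEC-LICQ fails there by Proposition \ref{test}.
\end{proof}

Let \textsc{Gap} be the problem of distinguishing the two cases of Theorem
\ref{reduction}(ii), under the promise that MPEC-LICQ holds at every admissible
point. Any algorithm for \textsc{Tune} solves \textsc{Gap}. For large $m_1$, so
does any estimate of the optimal error within an additive constant below $1/2$.

\begin{corollary}\label{threshold}
Fix $T\ge2$, and restrict the data to $\kappa\le\kappa(m)$ for a given function
$\kappa(m)$.
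\begin{itemize}
\item[(i)] If $\kappa(m)-1=O(\sqrt{\log m/m})$, then \textsc{Verify} and
\textsc{Tune} are solvable in polynomial time.
\item[(ii)] If $(\kappa(m)-1)/\sqrt{\log m/m}\to\infty$ and ETH holds, then none of
\textsc{Verify}, \textsc{Tune} and \textsc{Gap} is solvable in polynomial time.
\item[(iii)] If $\kappa(m)=1+m^{-1/2+\delta}$ with $\delta>0$, then \textsc{Verify}
is coNP-complete and \textsc{Gap} is NP-hard.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), $\kappa$ is bounded and $k=O(\log m)$, so Theorem \ref{algorithm}
applies. The data of Theorem \ref{reduction} have $M\le m\le2TM$, and hence
$\kappa-1\le3\sqrt{2T\nu/m}$. For (iii), take $M$ to be a sufficiently large
polynomial in $\nu$.

For (ii), fix $c>0$ and take $M=\max\{100T\nu,\,2^{\lceil c\nu\rceil}\}$. Then
$\nu\le c^{-1}\log_2m$, so $\kappa\le\kappa(m)$ for all large $\nu$. A
polynomial-time algorithm would decide 3-SAT in time $\poly(M)=2^{O(c\nu)}$ for
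large $\nu$, with an implied constant independent of $c$. As $c$ is arbitrary, this
contradicts ETH.
\end{proof}

\begin{remark}
Unless $\mathrm P=\mathrm{NP}$, the test of \cite[Theorem 4.3]{LLZ25} therefore
cannot be turned into an efficient condition on the data that is both necessary
and sufficient. By \cite[Theorem 4.1(iv)]{LLZ25}, the same holds for MPEC-MFCQ-T.
Our data have polynomially many bits but contain exponentially small entries, so we
do not claim strong NP-hardness.
\end{remark}

\subsection{Optimality of the Exponent}

If the validation samples test the clauses directly, one unit per variable is
enough. Reading optimality conditions through validation samples is also used in
\cite{Sharma}.

\begin{theorem}\label{seth}
Under SETH, there is no $\delta>0$ for which \textsc{Tune} can be solved in time
$2^{(1-\delta)k}$ times a polynomial in the input size, even for $T=2$ and
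$\kappa\le2$.
\end{theorem}

\begin{proof}
Let $\Psi$ have $n$ variables and $r$ clauses. Apply Proposition \ref{simulate} to
the units $\varphi_1,\dots,\varphi_n$ of \eqref{chain} with $M=100n^3+r$. Define a
square matrix $R$ whose first $r+1$ rows are the linear forms
\[
\alpha_0-\alpha_*\qquad\text{and}\qquad
\sum_{j\in c^+}\alpha_j+\sum_{j\in c^-}\big((K\alpha)_j-\alpha_*\big)-\tau\alpha_*
\quad\text{for each clause }c .
\]
The other rows are positive multiples of $\one^\top$, large enough that
$R^\top\one>0$. Put
\begin{equation}\label{twofold}
\G=\begin{pmatrix}I&\beta R\\ \beta R^\top&K\end{pmatrix},
\end{equation}
where $\beta>0$ has polynomial size and $\|\G-I\|\le\sqrt\eta+3\eta$. Then
$\kappa\le2$ and $k\le n(m/M)(1+3\sqrt\eta)^2=n+O(1)$. The validation margins of
$\Omega_2$ are $\beta\bar CR^\top\one>0$, and those of $\Omega_1$ are
$\beta R\alpha(C)$.

If $\sigma$ satisfies $\Psi$, choose $\omega$ with \eqref{signs}. Proposition
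\ref{simulate}(i) gives $R\alpha>0$ at $C(\omega)$.

Conversely, suppose $R\alpha(C)>0$. Then $C\ge\alpha_0>\bar C$, so $\alpha_*=1$.
Declare variable $j$ true when $\alpha_j>0$. By \eqref{kkt}, the row of a false
clause would have value at most $-\tau$. So this assignment satisfies $\Psi$.

Thus some admissible $C$ has $\err(C)=0$ exactly when $\Psi$ is satisfiable. The
stated running time would decide this in time $2^{(1-\delta)n}\poly(n,r)$.
\end{proof}

It is remarked in \cite{LLZ25} that biactive indices may be rare in computations.
The following example shows, without any complexity hypothesis, that they can occur
in $2^{k-O(1)}$ different cells.

\begin{example}\label{many}
Take the units $\varphi_1,\dots,\varphi_n$ of \eqref{chain} and two copies $o,o'$
of $\varphi_{n+1}$. Apply Proposition \ref{simulate} with any $M\ge100(n+2)^3$, and
use \eqref{twofold} with $R=\one\one^\top$. Then $k\le n+O(1)$, and every $C>0$ is
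admissible.

Fix $\sigma\in\{\pm1\}^n$, and move $\varphi_{n+1}$ from $-1$ to $1$ in the
backward recursion. The margin of $o$ starts above $1$ and ends at $1$. At the
first moment when it equals $1$, we have $\alpha_o=0$. By symmetry both $o$ and
$o'$ are biactive, so MPEC-LICQ fails. By \eqref{signs}, at this point
$\alpha_j>0$ exactly when $\sigma_j=1$. Hence MPEC-LICQ fails in at least $2^n$
cells, and the base $2$ in Theorem \ref{cells} cannot be lowered.
\end{example}

\section{Conclusions}\label{sec5}

Positive definiteness of the Gram matrix secures MPEC-MFCQ-R for \eqref{mpec}.
Unless $\mathrm P=\mathrm{NP}$, it does not make MPEC-LICQ efficiently verifiable
over all admissible points. Nor does MPEC-LICQ at all these points make the optimal
error efficiently approximable. Under ETH and for a fixed number of folds, both
tasks cease to be polynomial at the same scale, $\kappa-1\asymp\sqrt{\log m/m}$.
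We have not determined the threshold for SVC with an intercept, or the optimal base
of the exponential for \textsc{Verify}. The data in Theorem \ref{seth} have
$\kappa\to1$, so the optimal base for \textsc{Tune} at a fixed $\kappa$ is also
open.

\appendix

\section{Proof of Theorem \ref{cells}}\label{appA}

Fix one training problem and use the notation of Section \ref{sec3}. As in
\cite{LiSinger}, we cover the parameter axis by intervals on which few coordinates
change their state.

For $\lambda>(1+\varepsilon)\sqrt m$ we have $\lambda\one>K\one$, so
$\theta=\one$. Cover $[0,(1+\varepsilon)\sqrt m]$ by $\lceil2\kappa m\rceil$ closed
\emph{windows} of length at most $(1-\varepsilon)/(2\sqrt m)$. By \eqref{normal}
and Lemma \ref{key}(ii), $\theta$ moves by at most $1/2$ within a window. So each
$u_i$ meets at most one threshold in a window.

For an interval $J$ in a window, let $\A(J)$ be the set of $i$ such that $u_i$
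meets a threshold on $J$. Put $h=\lfloor k\rfloor+1$. Call $J$ \emph{light} if
$|\A(J)|\le h$, and \emph{heavy} otherwise. In this appendix,
$\delta=1/(2h+2)$ and $Q=4\kappa^2m^2$.

\begin{lemma}\label{split}
Every closed interval $J$ of positive length in a window can be cut at one point
into closed intervals $J^-$ and $J^+$, each of length at least $\delta|J|$, such
that $|\A(J^-)\cap\A(J^+)|\le h$.
\end{lemma}

\begin{proof}
The functions $u(\lambda)$ and $p(\lambda)=\Pi(u(\lambda))$ are Lipschitz. Put
\[
\psi_i=\gamma(1-\dot u_i)^2+\varepsilon^2(1-\dot p_i)^2 .
\]
Lemma \ref{key}(i), applied to difference quotients, gives $\sum_i\psi_i\le k$
almost everywhere.

For $i\in\A(J)$, let $I_i$ be the closed interval between the first and the last
point of $J$ at which $u_i$ equals its threshold. Both $u_i$ and $p_i$ take equal
values at the two ends of $I_i$. Since $(1-x)^2\ge1-2x$ and
$\gamma+\varepsilon^2=1$, we get $\int_{I_i}\psi_i\ge|I_i|$. Hence
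$\sum_i|I_i|\le k|J|$.

If $J$ is cut at $\lambda$, then $\A(J^-)\cap\A(J^+)=\{i:\lambda\in I_i\}$. The
permitted cut points form an interval of length $(1-2\delta)|J|$. If each of them
lay in at least $h+1$ intervals $I_i$, we would have
$\sum_i|I_i|\ge(h+1)(1-2\delta)|J|=h|J|>k|J|$.
\end{proof}

For a point $\lambda^*$, let $r_1,\dots,r_{2m}$ be the distances from the
coordinates of $u(\lambda^*)$ to the two thresholds. Call the intervals
$[r_j/Q,Qr_j]$ with $r_j>0$ the \emph{critical ranges} of $\lambda^*$.

\begin{lemma}\label{gap}
Let $0<s_0\le s_1$, and suppose that $[s_0,s_1]$ meets no critical range of
$\lambda^*$. If $J=\lambda^*+[s_0,s_1]$ or $J=\lambda^*-[s_0,s_1]$ lies in a window
together with $\lambda^*$, then $J$ is light.
\end{lemma}

\begin{proof}
The two signs are treated alike, so take the plus sign. Put $u^*=u(\lambda^*)$ and
$u^1=u(\lambda^*+s_1)$. By assumption, each $r_j$ is less than $s_0/Q$ or greater
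than $Qs_1$. Obtain $v$ from $u^*$ by moving every coordinate that is closer than
$s_0/Q$ to a threshold onto that threshold. This is well defined because
$s_0\le\gamma/2$.

By Lemma \ref{key}(ii), $\|u(\lambda^*+s)-u^*\|\le Qs_1$ for $0\le s\le s_1$. The
only possible threshold within distance $Qs_1$ of $u_i^*$ is $v_i$. Hence $F$ is
affine on the segment from $v$ to $u^1$.

Let $s\in[s_0,s_1]$ and $w=v+(s/s_1)(u^1-v)$. By \eqref{normal},
\[
F(w)-F(u(\lambda^*+s))=(1-s/s_1)\big(F(v)-F(u^*)\big).
\]
Lemma \ref{key}(ii) then gives $\|w-u(\lambda^*+s)\|\le\kappa^2\sqrt m\,s_0/Q$.

If $u_i(\lambda^*+s)$ is a threshold, it equals $v_i$. Therefore
$|u_i^1-v_i|\le\kappa^2\sqrt m\,s_1/Q$, and $|u_i^1-u_i^*|\le s_1/(2m)$ for every
$i\in\A(J)$. The same bound holds for the projections. Lemma \ref{key}(i), applied
to $u^1$ and $u^*$, yields
\[
|\A(J)|\Big(1-\frac1{2m}\Big)^2\le k .
\]
Thus $|\A(J)|\le k+|\A(J)|/m\le k+1$, and $J$ is light.
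\end{proof}

\begin{lemma}\label{cover}
There is a number $L=O(m^2\log(2m\kappa))$ with the following property. Every
closed interval $J$ in a window with excess $x=|\A(J)|-h\ge1$ is covered by at most
$(2x-1)L$ sets, each of which is a point or a light interval.
\end{lemma}

\begin{proof}
We may assume $|J|>0$. Put $J_0=J$, and cut $J_j$ by Lemma \ref{split}. If exactly
one part is heavy, call it $J_{j+1}$, discard the other part, and continue.
Otherwise stop. Let $J_\infty$ be the intersection of all $J_j$. It is the last
interval if the process stops, and a single point if it does not. Fix
$\lambda^*\in J_\infty$.

We first cover the part of $J\setminus J_\infty$ on one side of $\lambda^*$, and
describe points by their distance from $\lambda^*$. The distances outside all
critical ranges form at most $2m+1$ intervals. Every compact subinterval of these
is light by Lemma \ref{gap}. Since there are finitely many indices, the intervals
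themselves are light.

The remaining points lie in discarded parts, which are light and have disjoint
interiors. If the part discarded from $J_j$ occupies the distances $[a,b]$, then
$b-a\ge\delta|J_j|\ge\delta b$, so $a\le e^{-\delta}b$. A critical range therefore
contains at most $2\delta^{-1}\ln Q$ discarded parts, and meets at most two others.
Counting both sides, $J\setminus J_\infty$ is covered by at most
\[
L-2:=2\big(2m+1+2m(2+2\delta^{-1}\ln Q)\big)
\]
light intervals. As $h\le m$, this $L$ has the stated order.

If $J_\infty$ is a point, or if both of its parts are light, $L$ sets cover $J$.
Otherwise its parts have excesses $x^-,x^+\ge1$. They share at most $h$ indices, so
\[
x^-+x^+\le|\A(J_\infty)|+h-2h\le x .
\]
By induction on $x$, the number of sets needed is at most
$L+(2x^--1)L+(2x^+-1)L\le(2x-1)L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cells}]
By Lemma \ref{cover}, the windows are covered by $O(\kappa m^4\log(2m\kappa))$
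points and light intervals. On a light interval, $u$ stays in the union of at most
$2^h$ boxes $X$, each a product of intervals $(-\infty,0]$, $[0,\gamma]$ and
$[\gamma,\infty)$. The map $F$ is injective, and it is affine on $X$. So
\[
\{\lambda\ge0:u(\lambda)\in X\}=\{\lambda\ge0:\lambda\one\in F(X)\}
\]
is an interval on which $\theta$ is affine in $\lambda$. On it, $\alpha=C\theta$ is
affine in $C$.

Hence $O(\kappa m^4\log(2m\kappa)2^k)$ intervals on which $\alpha$ is affine cover
$(0,\infty)$. On each of them, the at most $4m$ functions that this training
problem contributes to the pattern are affine. They take $O(m)$ sign vectors there.
So the training problem partitions $(0,\infty)$ into
$O(\kappa m^5\log(2m\kappa)2^k)$ intervals and points. The cells form the common
refinement of $T$ such partitions, and its size is at most the sum of their sizes.
\end{proof}

\section{Proof of Proposition \ref{simulate}}\label{appB}

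Let $W\ge2$ be an integer bound for $\|a\|_\infty+\|a'\|_\infty$, $\|N\|_\infty$
and $\|N^\top\|_\infty$. Put $m_1=M+\nu+2$ and $\omega_{\max}=40\sqrt{m_1}/\eta$.
We use a parameter $\rho>0$. Each smallness requirement below holds once
$1/\rho$ exceeds a fixed polynomial in $M$ and $W^{\nu}$. So $\rho$ can be chosen
rational and of polynomial size. Set $\tau=\rho^\nu/8$.

\medskip\noindent\emph{Step 1: a symmetric version of the network.}
Define
\[
D=\operatorname{diag}(\rho^{\ell_i}),\qquad E=DND^{-1}+(DND^{-1})^\top .
\]
Then $\|E\|\le\|E\|_\infty\le2W\rho\le\frac12$. By the contraction principle,
\begin{equation}\label{Ybar}
\bar Y=D(a+\omega a')+E\bar Y_+
\end{equation}
has a unique solution $\bar Y(\omega)$, which is continuous in $\omega$. The vector
$\tilde\varphi=D^{-1}\bar Y$ satisfies
\[
\tilde\varphi=a+\omega a'+N\tilde\varphi_++D^{-2}N^\top D^2\tilde\varphi_+,
\qquad \|D^{-2}N^\top D^2\|_\infty\le W\rho^2 .
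\]
The $\nu$-th power of the matrix $(|N_{ij}|)$ is zero, and
$\sum_{j<\nu}W^j\le W^\nu$. Hence
\[
\|\tilde\varphi-\varphi\|_\infty\le W^{\nu+1}\rho^2\|\tilde\varphi\|_\infty,
\qquad \|\varphi\|_\infty\le W^{\nu+1}\max\{1,|\omega|\}.
\]
For small $\rho$ it follows that
\begin{equation}\label{close}
\|D^{-1}\bar Y(\omega)-\varphi(\omega)\|_\infty\le\tfrac14,\qquad
\|\bar Y(\omega)\|_\infty\le\tfrac12\qquad(|\omega|\le\omega_{\max}).
\end{equation}

\noindent\emph{Step 2: the samples.}
Put $q'=(8/\eta)Da'$ and $q=Da-(1-\eta/2)q'$. For small $\rho$, both vectors have
$\ell_1$-norm at most $\eta/4$. Let $\mathcal P$ be a set of $M$ indices, which we
call the pool, and let $Z$ be the set of units. Take orthonormal vectors $b_*$ and
$b_l$, $l\in\mathcal P$. Take $b_0$ orthogonal to them with $\|b_0\|^2=1-\eta$.
Take $h_i$, $i\in Z$, orthogonal to all of these and with Gram matrix $I-E$. Define
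\[
\bar b=\frac1M\sum_{l\in\mathcal P}b_l,\qquad
b_i=(1-q_i)\bar b-q_i'b_0+h_i\quad(i\in Z).
\]
Let $K$ be the Gram matrix of the $m_1$ vectors $b_0$, $b_*$, $b_l$ and $b_i$. It
is rational, $\alpha_*=\bar C$, and (iii) holds.

If $q$, $q'$ and $E$ are replaced by zero, $K-I$ acts as $-\eta$ on $e_0$ and as
$\left(\begin{smallmatrix}0&\sqrt\eta\\ \sqrt\eta&\eta\end{smallmatrix}\right)$ on
the normalized indicator vectors of $\mathcal P$ and $Z$. It is zero on the
orthogonal complement. So $\|K-I\|\le\sqrt\eta+2\eta$ for small $\rho$.

By symmetry, the pool samples have a common coefficient $\pi$ and a common margin
$\mu$. Let $\mu_0$ be the margin of sample $0$, and put
$Y=\alpha_Z+\one-(K\alpha)_Z$. Then
\begin{equation}\label{margins}
\begin{gathered}
\mu=\pi+\tfrac1M(\one-q)^\top\alpha_Z,\qquad
\mu_0=(1-\eta)(\alpha_0-q'^\top\alpha_Z),\\
Y=(1-\mu)\one+\mu q+\mu_0q'+E\alpha_Z .
\end{gathered}
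\end{equation}
For the units, \eqref{kkt} is equivalent to $\alpha_Z=\Pi_C(Y)$, where $\Pi_C$ is
the projection onto $[0,C]^\nu$. By the choice of $q$ and $q'$,
\begin{equation}\label{input}
\mu_0=\mu\Big(1-\frac\eta2+\frac{\eta\omega}8\Big)\quad\Longrightarrow\quad
\mu q+\mu_0q'=\mu D(a+\omega a').
\end{equation}

\noindent\emph{Step 3: proof of} (i).
For $\omega\in[-2,2]$, set $\alpha_Z=\bar Y(\omega)_+$, $\alpha_*=1$, and
\[
\pi=1-\tfrac1M(\one-q)^\top\alpha_Z,\qquad
\alpha_0=C(\omega):=\frac{1-\eta/2+\eta\omega/8}{1-\eta}+q'^\top\alpha_Z .
\]
Then $0<\pi\le1$ and $C(\omega)\ge1+\eta/4-\eta/8>1$. By \eqref{Ybar},
\eqref{margins} and \eqref{input}, we get $\mu=1$, $\mu_0<1$ and $Y=\bar Y$. So
\eqref{kkt} holds, and this point is the solution for $C=C(\omega)$. The margin of
unit $i$ is $1+(-\bar Y_i)_+$. Now (i) follows from \eqref{close} and
$\rho^{\ell_i}/4\ge2\tau$.

\medskip\noindent\emph{Step 4: proof of} (ii).
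Let $C>0$ be arbitrary. Since $\|K-I\|^2m_1<M$, Lemma \ref{key}(iii) gives
$\pi>0$, so $\mu\le1$. If $\pi<C$, then $\mu=1$. If $\pi=C$, then $\mu\ge C$. Also
$\mu\le2C$ by \eqref{margins}. Thus $\bar C\le\mu\le\min\{1,2C\}$.

By \eqref{stab}, $|\mu_0|\le4\sqrt{m_1}\,\mu$. So the $\omega$ defined by the left
side of \eqref{input} satisfies $|\omega|\le\omega_{\max}$. By \eqref{close},
$\mu\bar Y\le C\one$, and so $\mu\bar Y_+=\Pi_C(\mu\bar Y)$. For
$\Delta=Y-\mu\bar Y$, equations \eqref{Ybar}, \eqref{margins} and \eqref{input}
give
\[
\Delta=(1-\mu)\one+E\big(\Pi_C(Y)-\Pi_C(\mu\bar Y)\big).
\]
Since $\|E\|_\infty\le\frac12$, we first get $\|\Delta\|_\infty\le2(1-\mu)$, and
then $\Delta\ge0$. If $\varphi_i(\omega)\ge\frac12$, it follows that
$Y_i\ge2\tau\mu\ge\tau\bar C$. Hence $\alpha_i=\min\{C,Y_i\}\ge\tau\bar C$.
\qed

\section{Proof of Proposition \ref{generic}}\label{appC}

We prove both parts together. In part (ii) the twins form one \emph{class}, and
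every other sample is \emph{ordinary} and forms a class by itself. In part (i) all
samples are ordinary. Number the classes $1,\dots,n_0$, and let $c(i)$ be the class
of sample $i$. We identify an ordinary sample with its class.

A nonzero integer polynomial with coefficients of absolute value at most $2^L$ has
no root in $(0,2^{-L-2}]$. After denominators are cleared, all polynomials below
have degrees and coefficient sizes bounded by a polynomial in the input size. So
one rational number of polynomial size avoids the roots of all of them, and it can
be written down without listing them.

\medskip\noindent\emph{Step 1: making minors nonzero.}
Let $X_{ij}=1/(c(i)+c(j))$ and $\hat\G=\G+\rho X$. For a set $S$ of samples, an
index $i\in S$ and an ordinary sample $l\ne i$, consider the minor of $\hat\G$ with
rows $S\setminus\{l\}$ and columns $(S\cup\{l\})\setminus\{i\}$. We claim that it
is a nonzero polynomial in $\rho$.

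If $S$ does not contain both twins, its leading coefficient is a Cauchy
determinant, which is nonzero. Otherwise, subtract row $o'$ from row $o$. The new
row has the entry $d$ in column $o$, the entry $-d'$ in column $o'$, and zeros
elsewhere. At least one of these two columns is present. Expanding along this row,
the leading coefficient is a Cauchy determinant times $\pm d$, $\pm d'$ or
$\pm(d+d')$. This proves the claim.

Choose $\rho>0$ such that all these minors are nonzero and
$\|\hat\G-\G\|\le\beta/2$. By Cramer's rule, for ordinary $l\ne i$,
\begin{equation}\label{dense}
(\hat\G_{SS}^{-1})_{il}\ne0\quad\text{if }l\in S,\qquad\quad
(\hat\G_{SS}^{-1}\hat\G_{Sl})_i\ne0\quad\text{if }l\notin S .
\end{equation}

\noindent\emph{Step 2: rescaling the samples.}
Let $g_a=a+2n_0a^2$ for $a\in[n_0]$. These numbers form a Sidon set: for $a\ne b$,
the difference $g_a-g_b$ is nonzero and determines $a-b$ and $a^2-b^2$, hence
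$(a,b)$. For $x$ close to $1$, put
\[
s_i=x^{g_{c(i)}},\qquad \G'_{ij}=\hat\G_{ij}/(s_is_j).
\]
Both steps preserve the twins.

Suppose that $i$ is biactive in a training problem for $\G'$, with matrix $K'$,
sets $S$ and $U$, and $\alpha_i=\chi C$ where $\chi\in\{0,1\}$. Write $s_U^{-1}$
for the vector of reciprocals. Then \eqref{basic} becomes $P(x)=CQ(x)$, where
\[
P(x)=(\hat\G_{SS}^{-1}s_S)_i=\sum_ap_ax^{g_a},\qquad
Q(x)=(\hat\G_{SS}^{-1}\hat\G_{SU}s_U^{-1})_i+\frac\chi{s_i}=\sum_aq_ax^{-g_a}.
\]
Moreover, $((K'_{SS})^{-1}\one)_i=s_iP(x)$. The vectors $p,q\in\R^{n_0}$ depend
only on $(S,U,i,\chi)$. By \eqref{dense}, for ordinary $l\ne i$,
\begin{equation}\label{support}
p_l\ne0=q_l\ \ (l\in S),\qquad p_l=0\ne q_l\ \ (l\in U),\qquad
p_l=q_l=0\ \ (l\notin S\cup U).
\end{equation}
Let $P',Q',p',q'$ belong to a second such quadruple. Choose $x=1+2^{-L}$, with $L$
polynomially bounded, such that $\|\G'-\hat\G\|\le\beta/2$ and $x$ is not a root of
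any nonzero Laurent polynomial of the form $P$ or $PQ'-P'Q$.

\medskip\noindent\emph{Step 3: one biactive index.}
The vector $p$ arises from $\hat\G_{SS}^{-1}e_i$ by adding the entries within each
class. This operation annihilates only the multiples of $e_o-e_{o'}$. If both twins
lie in $S$, then $\hat\G_{SS}(e_o-e_{o'})=de_o-d'e_{o'}$. It follows that $p\ne0$.
It also follows that the vectors $p,p'$ of two distinct indices $i,j$ in the same
set $S$ are linearly independent, unless $i$ and $j$ are the twins.

By the choice of $x$, every biactive index has $P(x)\ne0$, and therefore $q\ne0$.
By Proposition \ref{test}, MPEC-LICQ holds at every admissible point with
$|I_{GH}|\le1$.

\medskip\noindent\emph{Step 4: two biactive indices.}
Suppose that $(t,i)\ne(t',j)$ are biactive at the same $C>0$, and that they are not
the twins in one training problem. We derive a contradiction. Since $P=CQ$ and
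$P'=CQ'$ at $x$, the Laurent polynomial
\[
PQ'-P'Q=\sum_{a,b}\Delta_{ab}\,x^{g_a-g_b},\qquad \Delta=pq'^\top-p'q^\top,
\]
vanishes at $x$, and hence identically. By the Sidon property, $\Delta$ is diagonal
and has trace zero.

Let $S$ and $U$ belong to training problem $t$. By Lemma \ref{key}(iii), fewer than
$m_1-4$ of its samples lie outside $S\cup U$. So every fold other than $\Omega_t$
contains an ordinary sample $l\in S\cup U$ with $l\notin\{i,j\}$. By
\eqref{support}, such a sample has $(p_l,q_l)\ne(0,0)$.

If $t\ne t'$, choose $l\in\Omega_{t'}$. It does not occur in training problem $t'$,
so $p'_l=q'_l=0$ and $\Delta_{ll}=0$. Row $l$ of $\Delta$ is $p_lq'^\top$ and
column $l$ is $-q_lp'$, and both must vanish. As $p',q'\ne0$, we get $p_l=q_l=0$, a
contradiction.

If $t=t'$, then $p,p'$ are independent and $q\ne0$, so $\Delta\ne0$. A nonzero
diagonal matrix of trace zero has rank at least two. Hence $q,q'$ are independent
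as well. For any $l$ as above, \eqref{support} gives $\Delta_{ll}=0$. So row $l$
and column $l$ vanish:
\[
p_lq'-p'_lq=0,\qquad q'_lp-q_lp'=0 .
\]
Independence gives $p_l=q_l=0$, again a contradiction.

Thus $|I_{GH}|\le1$ unless the twins are both biactive in one training problem.
Together with Step 3, this proves (i) and (ii). \qed

\end{document}
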